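# Exact Solution of the Achlioptas–Naor Entropy Maximization Problem and Its Applications to Trip Distribution and Graph Coloring

Claude

*Autonomous unpublished manuscript*

*An entropy model over the transportation polytope ceases to be convex when its quadratic term is a reward rather than a cost. We study the case of $k\times k$ doubly stochastic matrices, with a linear or logarithmic reward on the sum of the squared entries. The logarithmic case is the entropy–energy problem of Achlioptas and Naor, who asked at which weight of the reward the uniform matrix stops being optimal. For every $k\ge3$ and every weight, we determine all global optima. Each lies on a segment joining the uniform matrix to a permutation matrix, and the critical weight is the minimum of an explicit function of one variable. The same inequality solves the quadratically constrained trip distribution model of Fang and Tsao, for equal trip ends and constant coefficients, when the prescribed sum of squares is large enough (always, if $k=3$). This includes a range that Lagrangian duality cannot reach. It also shows that $G(n,d/n)$ is $k$-colorable with high probability whenever $k\ge3$ and $d\le(2k-1)\ln k-5/2$.*

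---

Entropy maximization with prescribed row and column sums is well understood as long as the other terms of the objective are convex costs. Fang and Tsao [8] gave a duality theory for convex quadratic costs. They also proposed a model, their Program S, in which the value of the quadratic term is prescribed. The multiplier of that constraint can be negative, and the problem is then one of global optimization. We take up this situation in its most symmetric form.

Fix $k\ge3$ and put $m=k-1$. Let $\mathcal B_k$ be the set of nonnegative $k\times k$ matrices whose row and column sums all equal 1. For $X\in\mathcal B_k$, with $0\ln0=0$, define

$$I(X)=\frac1k\sum_{i,j}x_{ij}\ln(kx_{ij}),\qquad N(X)=\frac1m\Big(\sum_{i,j}x_{ij}^2-1\Big)\in[0,1].$$

Let $\ell_\varepsilon(y)=\varepsilon^{-1}\ln(1+\varepsilon y)$ and $\ell_0(y)=y$. We consider two programs.

**Program P$(\varepsilon,\theta)$:**
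$$\text{Minimize}\quad I(X)-\frac{\theta m}{2}\,\ell_\varepsilon(N(X))\qquad\text{subject to: } X\in\mathcal B_k.$$

**Program S$(t)$:**
$$\text{Minimize}\quad I(X)\qquad\text{subject to: } X\in\mathcal B_k,\quad N(X)=t^2.$$

Throughout, $0\le\varepsilon\le1/m$, $\theta\ge0$ and $0\le t\le1$. When $\varepsilon=1/m$ and $c=\theta m^2/2$, Program P is equivalent to maximizing

$$g_c(X)=-\frac1k\sum_{i,j}x_{ij}\ln x_{ij}+c\ln\Big(1-\frac2k+\frac1{k^2}\sum_{i,j}x_{ij}^2\Big)\tag{1}$$

over $\mathcal B_k$. This is the central problem in the work of Achlioptas and Naor [3] on the chromatic number of random graphs. In their Section 3 they ask for the value of $c$ at which the uniform matrix $U=(1/k)$ ceases to be the maximizer.

They obtained a lower bound by dropping the column constraints. Their proof shows that $U$ is optimal for

$$c\le c_k^{\rm row}=\frac{(k-1)^3}{k(k-2)}\ln(k-1),$$

and they showed that the relaxation can give little more. Their inequality was later used for random regular graphs [9] and random lifts [10]. The relaxation is exact in the linear case $\varepsilon=0$, where each row is a mean-field Potts model [5, 11]. Coja-Oghlan and Vilenchik [7] treated (1) for sufficiently large $k$, on a restricted subset of $\mathcal B_k$. We know of no earlier determination of the transition point of (1).

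In this paper we keep the column constraints and solve Program P for all the stated values of $k$, $\varepsilon$ and $\theta$. In particular, $U$ maximizes (1) if and only if $c\le c_k$, where

$$c_k=\min_{0<t\le1}\ \frac{(1+mt)\ln(1+mt)+m(1-t)\ln(1-t)}{k\,\ln(1+t^2/m)}.\tag{2}$$

The matrices behind (2) are familiar candidates, and one of them is already tested in [3]. What is new is the proof that no other matrix does better.

Section 1 motivates the model and analyzes the candidates. Section 2 proves the main inequality, and Section 3 derives the global solutions from it. Section 4 gives the applications, Section 5 lists numerical values, and Section 6 states what remains open.

## 1. AN ENTROPY MAXIMIZATION MODEL WITH QUADRATIC REWARD

Consider $k$ origins and $k$ destinations with equal trip ends, scaled to 1. Let the linear costs be constant and let all quadratic coefficients equal 1. Program S of [8] then becomes Program S$(t)$. Program Q of [8], which minimizes $\sum x_{ij}\ln x_{ij}+\frac\beta2\sum x_{ij}^2$, becomes P$(0,-\beta/k)$ for $\beta\le0$. A positive $\beta$ describes congestion. A negative $\beta$ describes origin–destination pairs that become more attractive with use.

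If such a reward is strong, one expects each origin to favor one destination. For a permutation matrix $\Pi$, we call $(1-t)U+t\Pi$ a **$t$-table**. Each of its rows and columns has one entry $(1+mt)/k$ and $m$ entries $(1-t)/k$. It satisfies $N=t^2$ and $I=\eta(t)$, where

$$\eta(t)=\frac1k\big[(1+mt)\ln(1+mt)+m(1-t)\ln(1-t)\big].$$

On these tables the objective of Program P is

$$h(t)=\eta(t)-\frac{\theta m}2\,\ell_\varepsilon(t^2).$$

Define

$$R_\varepsilon(t)=\frac{2\eta(t)}{m\,\ell_\varepsilon(t^2)},\qquad \psi_\varepsilon(t)=\frac{1+\varepsilon t^2}{kt}\ln\frac{1+mt}{1-t},$$

both extended continuously by the value 1 at $t=0$. Let $\theta_\varepsilon=\min_{[0,1]}R_\varepsilon$. Then $c_k=m^2\theta_{1/m}/2$.

**LEMMA 1.** *We have $\theta_\varepsilon<1$. The function $R_\varepsilon$ has a unique minimizer $t_\varepsilon$, which lies in $(0,1)$ and depends continuously on $\varepsilon$. The function $\psi_\varepsilon$ increases strictly from $\theta_\varepsilon$ to $\infty$ on $[t_\varepsilon,1)$. For $\theta>\theta_\varepsilon$, the unique minimizer of $h$ on $[0,1]$ is the root of $\psi_\varepsilon(t)=\theta$ in $(t_\varepsilon,1)$.*

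*Proof.* Direct calculation gives

$$h'(t)=\frac{mt}{1+\varepsilon t^2}\big(\psi_\varepsilon(t)-\theta\big),\qquad \psi_\varepsilon(t)=\int_0^1\frac{1+\varepsilon t^2}{1+(kz-1)t}\,dz.\tag{3}$$

The integrand is a sum of squares of affine functions divided by a positive affine function. It is therefore convex in $t$, and strictly so for $z\ne1/k$. Hence $\psi_\varepsilon$ is strictly convex on $[0,1)$.

We have $R_\varepsilon(t)=1-(m-1)t/3+O(t^2)$ near 0, and $\eta'(t)\to\infty$ as $t\to1$. So $\theta_\varepsilon<1$ and all minimizers of $R_\varepsilon$ are interior.

Take $\theta=\theta_\varepsilon$. Then $h\ge0$, $h(0)=0$, and $h=h'=0$ at each minimizer. Between two zeros of $h$ there is a further zero of $h'$. The equation $\psi_\varepsilon=\theta_\varepsilon$ has at most two roots, so the minimizer is unique and is the larger of two roots. This gives the assertion on $\psi_\varepsilon$. Continuity of $t_\varepsilon$ follows from uniqueness and the joint continuity of $R_\varepsilon(t)$.

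Finally, let $\theta>\theta_\varepsilon$. For $t<t_\varepsilon$ we have $h(t)\ge-\frac m2(\theta-\theta_\varepsilon)\ell_\varepsilon(t^2)>h(t_\varepsilon)$. On $[t_\varepsilon,1]$ the minimizer is read off from (3). □

The values $t_0$ and $\theta_0$ below are the known mean-field ones [3, 11]. We shall also need a remainder term.

**LEMMA 2.** *We have $t_0=(m-1)/m$ and $\theta_0=2m\ln m/(m^2-1)$, and*

$$R_0(t)\ge\theta_0+\frac{8m^3}{3k^4}(t-t_0)^2.\tag{4}$$

*Moreover, $t_\varepsilon<t_0$ for $\varepsilon>0$, and*

$$\theta_\varepsilon\le\frac{(2m+1)\ln m}{m^2-1}.\tag{5}$$

*Proof.* Let $t_0$ and $\theta_0$ denote the stated numbers for the moment. Put $z_0=(k-2)/k$, $z=2mt/k-z_0$, and

$$F(w)=\sum_{n\ge1}\frac{w^n}{2n(2n-1)}.$$

Then $F(z^2)=\frac12[(1+z)\ln(1+z)+(1-z)\ln(1-z)]$, which differs from $\eta(t)$ by an affine function of $t$. Also $F'(z_0^2)=k\ln m/(4(k-2))$. Consequently,

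$$\eta(t)-\frac{\theta_0m}2t^2=F(z^2)-F(z_0^2)-F'(z_0^2)(z^2-z_0^2),$$

because the two sides differ by an affine function and both vanish with their derivatives at $t=0$. Since $F''\ge1/6$, the right side is at least

$$\frac{(z^2-z_0^2)^2}{12}=\frac43\Big(\frac mk\Big)^4t^2(t-t_0)^2,$$

and it vanishes at $t=t_0$. This proves (4) and identifies $t_0$ and $\theta_0$.

Next, $R_\varepsilon(t)=R_0(t)\,x/\ln(1+x)$ with $x=\varepsilon t^2$. For $\varepsilon>0$ the second factor has a positive derivative in $t>0$, so $t_\varepsilon<t_0$. That factor is at most $1+x/2\le1+1/(2m)$, and evaluation at $t_0$ gives (5). □

## 2. A ROW-AND-COLUMN DECOMPOSITION APPROACH

This section shows that $I\ge\frac{\theta_\varepsilon m}2\ell_\varepsilon(N)$, which holds on the tables by definition, holds on all of $\mathcal B_k$. The case $k=3$ has a short proof by the classical method of Hermite interpolation.

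**LEMMA 3.** *If $k=3$ and $N(X)=t^2$, then $I(X)\ge\eta(t)$, with equality only for $t$-tables.*

*Proof.* The cases $t=0$ and $t=1$ are trivial. With indices modulo 3, we can write $3x_{ij}-1=u_{i-j}+v_{i+j}$, where $\sum u_l=\sum v_l=0$. For a uniformly random cell, $i-j$ and $i+j$ are independent. Thus $Z=3x_{ij}-1$ is a sum of two independent centered variables. Write their variances as $2p^2$ and $2q^2$ with $p,q\ge0$, so that $p^2+q^2=t^2$.

Three numbers with sum zero and mean square $2p^2$ have the form $2p\cos(\alpha+2\pi l/3)$. Their mean cube is $2p^3\cos3\alpha$. Hence

$$\mathbb EZ=0,\qquad \mathbb EZ^2=2t^2,\qquad \mathbb EZ^3\le2(p^3+q^3)\le2t^3,$$

while a $t$-table has $\mathbb EZ^3=2t^3$.

Let $H$ be the cubic that agrees with $x\ln x$ to first order at $1-t$ and at $1+2t$. The fourth derivative of $x\ln x$ is positive, so $x\ln x\ge H(x)$ on $[0,\infty)$, with equality only at the two nodes. The third derivative is negative, so $H$ has a negative leading coefficient. Therefore

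$$I(X)=\mathbb E[(1+Z)\ln(1+Z)]\ge\mathbb EH(1+Z)\ge\eta(t).$$

Equality forces every entry to be $(1-t)/3$ or $(1+2t)/3$. The line sums then make $X$ a $t$-table. □

For $k\ge4$ the difficulty is that $\ell_\varepsilon$ is concave, so a matrix can profit from rows with unequal degrees of concentration. We show that the column constraints charge more entropy for such rows than they gain. All the numerical work is collected in the next lemma.

For the rest of this section let $\theta=\theta_\varepsilon$, and put

$$\sigma(t)=\frac{\theta}{1+\varepsilon t^2},\qquad\gamma(t)=\frac{2m\varepsilon\theta\,t^2}{(1+\varepsilon t^2)^2},\qquad D(x,b)=x\ln\frac xb-x+b.$$

By Taylor's formula, for $b,f>0$,

$$\frac{2D(b+f,b)}{f^2}=\int_0^1\frac{2(1-z)}{b+zf}\,dz,\tag{6}$$

which is decreasing in $f$.

**LEMMA 4.** *For $k\ge4$ there is a number $K\ge1$ such that:*

*(a) for $0<t<1$, with $b=(1-t)/k$ and $\Delta=2D(b+t,b)/t^2$,*
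$$\frac1b+(k-2)\Delta\ge\frac{km}K;$$

*(b) for $0\le t\le1$, we have $K\sigma(t)+(1-t)\gamma(t)<1$.*

*Proof.* **Case $4\le k\le10$.** We take $K$ from Table I. Jensen's inequality in (6) gives $\Delta\ge1/(b+t/3)$. For $k=4$, the left side of (a) is therefore at least

$$\frac4{1-t}+\frac8{1+t/3}\ge4(1+t)+8(1-t/3)\ge12,$$

so $K=1$ works. For $5\le k\le10$, use $(k-3)b+3(b+t/3)=1$ and the Cauchy–Schwarz inequality:

$$\frac1b+\frac{k-2}{b+t/3}\ge\big(\sqrt{k-3}+\sqrt{3k-6}\big)^2.$$

The tabulated $K$ is $km$ divided by this square, rounded up. This proves (a).

The table also gives an upper bound $\bar\theta$ on $\theta$. For $k\ge5$ it is (5), rounded up. For $k=4$ it comes from

$$\theta\le R_\varepsilon(1/2)\le R_{1/3}(1/2)=\frac{2\big(\frac58\ln\frac52-\frac38\ln2\big)}{9\ln\frac{13}{12}}<0.869.$$

Multiply (b) by $(1+\varepsilon t^2)^2$, replace $\theta$ by $\bar\theta$, and use $(1+\varepsilon t^2)^2\ge1+2\varepsilon t^2$. It then suffices to have

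$$1-K\bar\theta>m\varepsilon\,(At^2-2\bar\theta t^3),\qquad A=2\bar\theta-\frac{2-K\bar\theta}m.$$

Here $A>0$ and $m\varepsilon\le1$, so the right side is at most $A^3/(27\bar\theta^2)$. The last two rows of Table I complete the proof of (b).

**TABLE I.** *Constants for Lemma 4*

| $k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $K$ | 1 | 1.027 | 1.112 | 1.218 | 1.335 | 1.457 | 1.582 |
| $\bar\theta$ | .869 | .832 | .738 | .666 | .609 | .562 | .522 |
| $1-K\bar\theta$, rounded down | .131 | .145 | .179 | .188 | .186 | .181 | .174 |
| $A^3/(27\bar\theta^2)$, rounded up | .124 | .140 | .130 | .122 | .116 | .110 | .104 |

**Case $k\ge11$.** We take $K=k/(2+(k-2)\theta)$, which is at least 1. The definition of $\theta$, together with $\theta<1$ and $m\varepsilon\le1$, gives $\eta(t)\ge\theta mt^2/2-t^4/4$. Hence

$$D(b+t,b)=\eta(t)-\ln(1-t)-t\ge(\theta m+1)\,t^2/2.$$

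The left side of (a) is thus at least $k+(k-2)(\theta m+1)=km/K$.

For (b), note that $\sigma(t)\le\theta$ and $(1-t)\gamma(t)\le8\theta/27$. The inequality $K\theta+8\theta/27<1$ is equivalent to

$$35\theta+4(m-1)\theta^2<27.\tag{7}$$

By (5), $\theta<2\ln m/(m-1)$. This is below $1/2$ for $m\ge11$, and (5) itself gives $\theta<1/2$ for $m=10$. Also $4(m-1)\theta^2<16(\ln m)^2/(m-1)$, which decreases for $m\ge10$ and is less than $9.43$ at $m=10$. Since $17.5+9.43<27$, inequality (7) holds. □

Now fix $k\ge4$, the constant $K$, and $X\in\mathcal B_k$. In each row $i$ choose one largest entry $a_i$, lying in column $j(i)$. Call the other cells *ordinary*. Put

$$b_i=\frac{1-a_i}m,\qquad t_i=a_i-b_i\in[0,1],\qquad s=\frac1k\sum_it_i.$$

Then $b_i=(1-t_i)/k$ and $\sum_ib_i=1-s$. On ordinary cells put $f_{ij}=x_{ij}-b_i$. These deviations sum to zero in each row and satisfy $-b_i\le f_{ij}\le t_i$.

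Write $\sum'$ for a sum over ordinary cells. We omit rows with $b_i=0$, since their ordinary entries vanish. Expanding row by row gives

$$kI(X)=\sum_i\eta(t_i)+\sum{}'D(x_{ij},b_i),\qquad kN(X)=\sum_it_i^2+\frac km\sum{}'f_{ij}^2.\tag{8}$$

If $s=1$, then $X$ is a permutation matrix. Assume $s<1$, and let $p=K\sigma(s)$. By Lemma 4(b), $p<1$. With $\varphi(z)=(1+z)\ln(1+z)-z$, define

$$\omega(z)=\begin{cases}\varphi(z)-pz^2/2,&-1\le z\le0,\\ (1-p)\varphi(z),&z\ge0,\end{cases}\qquad\Gamma(t)=(1-s)\,\omega\Big(\frac{s-t}{1-s}\Big).$$

The function $\omega$ is convex, satisfies $\omega(0)=\omega'(0)=0$, and is positive away from 0. Hence $\Gamma$ is convex on $[0,1]$.

**LEMMA 5.** *We have*

$$\sum{}'\Big[D(x_{ij},b_i)-\frac{k\sigma(s)}2f_{ij}^2\Big]\ \ge\ \sum{}'b_i\,\omega\Big(\frac{f_{ij}}{b_i}\Big)\ \ge\ \sum_i\Gamma(t_i).\tag{9}$$

*Proof.* The first inequality holds row by row. Fix a row whose deviations are not all zero, so that $0<t_i<1$, and drop the index $i$. Let $V_+$ and $V_-$ be the sums of the squares of its positive and negative deviations. There are at most $k-2$ negative deviations, and their absolute values add up to at least $\sqrt{V_+}$. Thus $V_-\ge V_+/(k-2)$.

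With $\Delta$ as in Lemma 4, we claim that

$$k(V_++V_-)\le K\Big(\frac{V_-}b+\Delta V_+\Big).$$

Since $K/b\ge k$, it is enough to check this at $V_-=V_+/(k-2)$, where it is Lemma 4(a). By (6) and $f_j\le t$, we have $\Delta V_+\le2\sum_{f_j>0}D(x_j,b)$. Multiplying the claim by $\sigma(s)/2$ now yields

$$\frac{k\sigma(s)}2\sum_jf_j^2\le p\Big[\sum_{f_j<0}\frac{f_j^2}{2b}+\sum_{f_j>0}D(x_j,b)\Big].$$

As $D(x_j,b)=b\,\varphi(f_j/b)$, this is the first inequality.

The second inequality uses the columns. Let $T_j=\sum_{i:j(i)=j}t_i$, which lies in $[0,1]$. Column $j$ sums to 1, so

$$\sum_{i:\,j(i)\ne j}f_{ij}=1-T_j-\sum_ib_i=s-T_j.$$

The weights $b_i$ of its ordinary cells total at most $1-s$. Place the remaining weight at $z=0$ and apply Jensen's inequality to $\omega$. It follows that column $j$ contributes at least $\Gamma(T_j)$ to the middle term of (9).

The list $(T_j)$ arises from the list $(t_i)$ by repeatedly replacing two numbers $u,v$ with $u+v,0$. By convexity, $\Gamma(u+v)+\Gamma(0)\ge\Gamma(u)+\Gamma(v)$. Therefore $\sum_j\Gamma(T_j)\ge\sum_i\Gamma(t_i)$. □

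Thus $\Gamma$ measures the charge for unequal rows. To measure their gain, let $G(y)=\frac{\theta m}2\ell_\varepsilon(y)$, so that $G'(s^2)=m\sigma(s)/2$. Define the gap between $G$ and its tangent at $s^2$ by

$$L(t)=G(s^2)+G'(s^2)(t^2-s^2)-G(t^2).$$

**LEMMA 6.** *For $t\in[0,1]$ with $t\ne s$, we have $\Gamma(t)>L(t)$.*

*Proof.* Both functions are continuous on $[0,1]$ and continuously differentiable on $[0,1)$. Both vanish with their first derivatives at $s$. It therefore suffices to show that $\Gamma''>L''$ on $(0,1)\setminus\{s\}$. We have

$$L''(t)=m\big(\sigma(s)-\sigma(t)\big)+\gamma(t).$$

If $t<s$, then $\sigma(s)\le\sigma(t)$, and Lemma 4(b) gives

$$\Gamma''(t)=\frac{1-K\sigma(s)}{1-t}\ge\frac{1-K\sigma(t)}{1-t}>\gamma(t)\ge L''(t).$$

If $t>s$, then

$$\Gamma''(t)-L''(t)=\frac1{1-t}+m\sigma(t)-\gamma(t)-\sigma(s)\Big(m+\frac K{1-s}\Big).\tag{10}$$

The function $u\mapsto\sigma(u)(m+K/(1-u))$ is nondecreasing on $[0,1)$. Indeed, its logarithmic derivative is

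$$\frac{K}{(1-u)(m(1-u)+K)}-\frac{2\varepsilon u}{1+\varepsilon u^2}\ge\frac1{k(1-u)}-\frac{2u}m\ge0,$$

because $K\ge1$ and $2ku(1-u)\le k/2\le m$. We may therefore replace $s$ by $t$ in the last term of (10). This gives

$$\Gamma''(t)-L''(t)\ge\frac{1-K\sigma(t)}{1-t}-\gamma(t)>0.\qquad\square$$

**THEOREM 1.** *For every $k\ge3$, every $0\le\varepsilon\le1/m$ and every $X\in\mathcal B_k$,*

$$I(X)\ge\frac{\theta_\varepsilon m}2\,\ell_\varepsilon(N(X)).$$

*Equality holds if and only if $X=U$ or $X$ is a $t_\varepsilon$-table.*

*Proof.* By Lemma 1, $h(t)=\eta(t)-G(t^2)$ is nonnegative and vanishes exactly at $0$ and $t_\varepsilon$. Together with Lemma 3, this settles $k=3$. It also settles the case $s=1$, and shows that the stated matrices give equality.

Let $k\ge4$ and $s<1$. Bound the concave function $G$ by its tangent at $s^2$, and apply (8) and (9):

$$\begin{aligned}
k\big[I(X)-G(N(X))\big]&\ge\sum_ih(t_i)-\sum_iL(t_i)+\sum{}'\Big[D(x_{ij},b_i)-\frac{k\sigma(s)}2f_{ij}^2\Big]\\
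&\ge\sum_ih(t_i)-\sum_iL(t_i)+\sum{}'b_i\,\omega(f_{ij}/b_i)\\
&\ge\sum_ih(t_i)+\sum_i\big[\Gamma(t_i)-L(t_i)\big].
\end{aligned}$$

The last line is nonnegative by Lemma 6.

Suppose equality holds. The last line shows that every $t_i$ equals $s$ and that $s\in\{0,t_\varepsilon\}$. The middle line then shows that every $f_{ij}$ is zero. If $s=0$, then $X=U$. Otherwise, a column containing $r$ of the chosen entries has sum $1-s+rs$. Hence $r=1$, and $X$ is a $t_\varepsilon$-table. □

## 3. GLOBAL SOLUTIONS OF THE TWO PROGRAMS

As $\varepsilon$ varies, the point of equality in Theorem 1 moves along the segment. This yields the solution of the constrained program. Put $t^*=t_{1/m}$, and recall that $t^*<t_0$.

**THEOREM 2.** *Let $k\ge3$, and suppose that $t_\varepsilon\le t\le1$ for some $\varepsilon\in[0,1/m]$. In particular, this holds for $t^*\le t\le1$. Then the optimal solutions of Program S$(t)$ are exactly the $t$-tables. For $k=3$, the conclusion holds for all $t\in[0,1]$.*

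*Proof.* The case $k=3$ is Lemma 3, and the case $t=1$ is trivial.

If $t_\varepsilon\le t\le t_0$, then by continuity $t=t_{\varepsilon'}$ for some $\varepsilon'\in[0,\varepsilon]$. Theorem 1 for $\varepsilon'$ says that every feasible $X$ has $I(X)\ge\eta(t)$, with equality exactly for $t$-tables.

For $t_0<t<1$ the row relaxation suffices. By [3, Proposition 10], the probability vectors of largest entropy with a given sum of squares are the permutations of $(a,b,\dots,b)$ with $a\ge b$. Define $\lambda_i\in[0,1]$ by $\sum_jx_{ij}^2=(1+m\lambda_i^2)/k$. Then

$$I(X)\ge\frac1k\sum_i\eta(\lambda_i),\qquad \frac1k\sum_i\lambda_i^2=t^2.$$

By Lemma 1 with $\varepsilon=0$ and $\theta=\psi_0(t)$, the function $\eta(\lambda)-\theta m\lambda^2/2$ is uniquely minimized at $\lambda=t$. Averaging over the rows gives $I(X)\ge\eta(t)$. In case of equality, each row is a row of some $t$-table, and the column sums force $X$ to be a $t$-table. □

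**THEOREM 3.** *Let $k\ge3$, $0\le\varepsilon\le1/m$ and $\theta\ge0$. The optimal solutions of Program P$(\varepsilon,\theta)$ are:*

*(i) $U$ alone, if $\theta<\theta_\varepsilon$;*

*(ii) $U$ and the $k!$ different $t_\varepsilon$-tables, if $\theta=\theta_\varepsilon$;*

*(iii) the $k!$ different $\tau$-tables, if $\theta>\theta_\varepsilon$, where $\tau$ is the unique root in $(t_\varepsilon,1)$ of*

$$\frac{1+\varepsilon\tau^2}{k\tau}\ln\frac{1+m\tau}{1-\tau}=\theta.$$

*Taking $\varepsilon=1/m$ and $\theta=2c/m^2$ gives all maximizers of (1) for every $c\ge0$. The transition occurs at the value $c_k$ of (2).*

*Proof.* Parts (i) and (ii) follow from Theorem 1, since $N(X)=0$ only for $X=U$.

Let $\theta>\theta_\varepsilon$. By Theorem 1, the objective at $X$ is at least $-\frac m2(\theta-\theta_\varepsilon)\ell_\varepsilon(N(X))$. If $N(X)<t_\varepsilon^2$, this exceeds the objective at a $t_\varepsilon$-table. Thus every optimal solution has $N(X)=t^2$ for some $t\ge t_\varepsilon$. By Theorem 2 it is a $t$-table, and Lemma 1 identifies $t$. □

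**Remark.** For $k\ge4$, some lower bound on $t$ is necessary in Theorem 2. Let $Z$ have zero line sums and $\sum z_{ij}^2=1$. Then $N(U+\delta Z)=\delta^2/m$, and

$$I(U+\delta Z)=\frac{\delta^2}2-\frac{k\delta^3}6\sum z_{ij}^3+O(\delta^4).$$

The direction of the tables has $\sum z_{ij}^3=(k-2)/(k\sqrt m)$. Now take $Z=ww^T$, where $w$ is the unit vector proportional to $(m,-1,\dots,-1)$. This gives $(k-2)^2/(km)$, which is larger when $k\ge4$. So $t$-tables are not optimal for small $t>0$, and Theorem 3 cannot be obtained by symmetrizing at a fixed norm.

## 4. THE TRIP DISTRIBUTION AND GRAPH COLORING PROBLEMS

Fang and Tsao suggest finding the coefficient $\beta$ of the quadratic term by calibration. In the symmetric model of Section 1, this has a definite limit. The optimal solution of their Program Q is $U$ for

$$\beta>-\frac{2(k-1)\ln(k-1)}{k-2},$$

and at that value it jumps to a $t_0$-table. No choice of $\beta$ gives a global optimum with $0<N(X)<t_0^2$. Theorem 2 supplies the solution on the part $(t^*)^2\le N(X)<t_0^2$ of this gap, and on the whole gap when $k=3$.

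For the second application we first estimate $c_k$.

**THEOREM 4.** *For every $k\ge3$,*

$$c_k>c_k^{\rm row}\qquad\text{and}\qquad 2c_k>(2k-1)\ln k-\tfrac52.$$

*As $k\to\infty$, we have $2c_k=(2k-1)\ln k-2+o(1)$.*

*Proof.* Since $c_k^{\rm row}=m^2\theta_0/2$ and $R_{1/m}(t)>R_0(t)$ for $t>0$, the first assertion is clear.

Put $B=8m^3/(3k^4)$ and $\nu=(1-\frac1{6m})/(2m)$. For $x=t^2/m$ we have

$$\frac x{\ln(1+x)}\ge1+\frac x2-\frac{x^2}{12}\ge1+\nu t^2.$$

By (4) and $t^2\ge t_0^2+2t_0(t-t_0)$,

$$R_{1/m}(t)\ge\theta_0+\nu\theta_0t^2+B(t-t_0)^2\ge\theta_0(1+\nu t_0^2)-\frac{(\nu\theta_0t_0)^2}B.$$

Here $\nu\theta_0t_0\le(\ln m)/(mk)$, and

$$m^2\theta_0(1+\nu t_0^2)=\Big[\frac{2m^3}{m^2-1}+\Big(1-\frac1{6m}\Big)\frac{m-1}{m+1}\Big]\ln m\ge\Big(2m+1-\frac1{6m}\Big)\ln m.$$

Together with (5), this gives

$$(2m+1)\ln m-\frac{\ln m}{6m}-\frac{3k^2(\ln m)^2}{8m^3}\ \le\ 2c_k\ \le\ \frac{m^2(2m+1)\ln m}{m^2-1}.\tag{11}$$

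Now $(2m+1)\ln m=(2k-1)\ln k-(2m+1)\ln(1+1/m)$. The last product is less than $2.03$ for $m\ge2$ and tends to 2.

The two subtracted terms in (11) tend to zero, and they are at most $0.07$ and $0.37$ respectively. For the latter bound, use $(\ln m)^2/m\le4/e^2$ and $k/m\le4/3$ when $m\ge3$, and evaluate directly when $m=2$. Both remaining assertions follow. □

**THEOREM 5.** *Let $k\ge3$ and $0<d<2c_k$ be fixed. Then the random graph $G(n,d/n)$ is $k$-colorable with probability tending to 1. In particular, this holds for $d\le(2k-1)\ln k-5/2$.*

*Proof.* We use the following reduction from [3, Sections 2 and 3, Lemma 6], which rests on the sharp threshold theorem of [1]. Suppose that, for some $\delta>0$,

$$g_c(X)\le g_c(U)-\delta\Big(\sum x_{ij}^2-1\Big)\quad\text{for all }X\in\mathcal B_k.$$

Then $G(n,d/n)$ is $k$-colorable with probability tending to 1 for every $d<2c$.

Choose $c$ with $d/2<c<c_k$. Theorem 1 with $\varepsilon=1/m$ gives

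$$g_c(U)-g_c(X)=I(X)-c\ln\Big(1+\frac{N(X)}m\Big)\ge(c_k-c)\ln\Big(1+\frac{N(X)}m\Big).$$

The right side is at least $(c_k-c)(\sum x_{ij}^2-1)/(2m^2)$, as required. □

The value $2c_k$ is the exact limit of this method. For $c>c_k$, Theorem 3 gives a matrix with $g_c(X)>g_c(U)$, so the second moment of the number of balanced colorings exceeds the squared mean by an exponential factor.

## 5. NUMERICAL COMPARISON

The first moment shows that $G(n,d/n)$ is, with high probability, not $k$-colorable for $d>u_k$, where $u_k=2\ln k/\ln(k/m)<(2k-1)\ln k$ [3]. By Theorem 4, the interval $[2c_k,u_k]$ has length less than $5/2$ for every $k\ge3$. The interval left by the row relaxation has length $\ln k+2+o(1)$.

Table II gives rounded values. The entries for $2c_k$ are numerical evaluations of (2) and play no part in the proofs.

**TABLE II.** *Bounds on the Average Degree*

| $k$ | 3 | 4 | 5 | 6 | 7 | 10 | 20 |
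|---|---|---|---|---|---|---|---|
| Row relaxation, $2c_k^{\rm row}$ | 3.70 | 7.42 | 11.83 | 16.76 | 22.12 | 40.04 | 112.20 |
| Exact transition, $2c_k$ | 3.83 | 7.81 | 12.51 | 17.69 | 23.26 | 41.70 | 114.80 |
| First moment, $u_k$ | 5.42 | 9.64 | 14.43 | 19.65 | 25.25 | 43.71 | 116.81 |

Three remarks place the coloring bound among other results.

(1) For $k=3$, the algorithmic bound $4.03$ of [2] is better than Theorem 5.

(2) For sufficiently large $k$, the bound $(2k-1)\ln k-2\ln2-o(1)$ of [7] is better. As observed in [4], its error term is not explicit, so it yields no improved bound for any specific $k$. The condensation threshold of [6] is characterized for every $k$, but through an infinite-dimensional variational problem.

(3) For specific $k\ge4$, the best explicit bound known to us was that of the row relaxation. Theorem 5 improves it for each such $k$.

## 6. CONCLUSION

We have found all global optima of the Achlioptas–Naor problem, for every order $k\ge3$ and every weight. The same holds for the whole family of rewards $\ell_\varepsilon$ between theirs and the linear one. The proof sets aside one entry per row, bounds the remaining entries by a convex function, and uses the column sums to show that unequal rows do not pay.

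Two questions remain outside these results. For $k\ge4$, we have not solved Program S$(t)$ for $0<t<t^*$. Theorem 1 gives a lower bound there, and the remark in Section 3 shows that other matrices take over near $t=0$. We have also not treated unequal trip ends, nonconstant coefficients or rectangular tables.
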